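\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kB}{\kappa_{\mathrm B}}
\newcommand{\kF}{\kappa_{\mathrm F}}

\title{Uniform and asymptotically sharp FDR bounds for the Benjamini-Hochberg procedure applied to mid p-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mid p-values make the Benjamini-Hochberg (BH) procedure more powerful for discrete data, but they are not super-uniform. The general guarantee for them is a false discovery rate (FDR) of at most $2\pi_0\alpha$, where $\pi_0$ is the proportion of true nulls and $\alpha$ the nominal level. We reduce the factor $2$ for independent two-sided Binomial tests of Poisson means and for Fisher's exact tests with equal group sizes. When $\alpha\le0.05$, the FDR is at most $\frac{10}{9}\pi_0\alpha$ and $\frac54\pi_0\alpha$ respectively, for any number of hypotheses and all parameter values. So the procedure is conservative when $\pi_0\le0.9$ and $\pi_0\le0.8$ respectively. We also find the exact limits of the best factors as $\alpha\to0$. They are about $1.0168$ and $1.1398$, and their reciprocals are the critical values of $\pi_0$ for FDR control at small levels.
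\end{abstract}

\section{Introduction}

The BH procedure \cite{BH} is often applied to count data, where discreteness makes it overly conservative. A simple remedy that needs no randomization is to use mid p-values \cite{Lancaster}. Chen and Sarkar \cite{CS} studied this for two-sided Binomial tests (BT's) and for Fisher's exact tests (FET's) with equal group sizes. Their sufficient condition for FDR control requires a certain null point mass to be at most $(1-\pi_0)\alpha/m_0$, where $m_0$ is the number of true nulls. They note that it is restrictive, and illustrate it with $m_0=2$ and $\pi_0=0.2$. Their Theorem~1 gives a finer bound, with a remainder that depends on the unknown distribution of the number of rejections.\footnote{We refer to the arXiv version. The leading term there is $\pi_0\alpha/2$, but the derivation counts one tail only. For a single true null with growing counts, the FDR tends to $\alpha$ and the stated bound to $\alpha/2$. We do not use that bound.} Their simulations suggest that FDR control holds far more generally.

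Twice a mid p-value is super-uniform \cite{Meng,RHL,Wang}, which gives $\FDR\le2\pi_0\alpha$ under independence. To our knowledge, this is the best available bound that is uniform in the number of tests and in the parameters. Heller and Gur \cite{HG} compare the FDR's obtained with mid and conventional p-values. The procedures of \cite{DDR,Chen} gain validity by adapting the critical constants to the null distributions, and \cite{HR} sharpens convex order bounds by making the p-values less discrete. If the total counts are held fixed, the factor $2$ cannot be lowered: one BT with total $5$, at level $1/32$, has FDR $1/16$.

In the sampling models of \cite{CS}, however, the totals are random. Numerical studies of single tests \cite{CHT,FLL} show that averaging over the total brings the error rate of a mid p-value close to its nominal level. We prove uniform bounds of this kind. They give $\FDR\le c\,\pi_0\alpha$ with the following factors $c$.
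\begin{center}
\begin{tabular}{l|cccc}
 & $\alpha<1/2$ & $\alpha\le0.1$ & $\alpha\le0.05$ & limit of the best factor as $\alpha\to0$\\\hline
BT & $3/2$ & $8/7$ & $10/9$ & $\kB\approx1.0168$\\
FET & $3/2$ & $4/3$ & $5/4$ & $\kF\approx1.1398$
\end{tabular}
\end{center}
No condition is placed on the number of tests, the size of the counts or the alternatives. The last column is also a lower bound on the best factor at every level.

Section~\ref{sec:prelim} gives the setting and reduces the problem to a single mid p-value. Section~\ref{sec:bounds} derives the non-asymptotic bounds, and Section~\ref{sec:sharp} the sharp constants and the critical values of $\pi_0$. Section~\ref{sec:disc} is a discussion.

\section{Preliminaries}\label{sec:prelim}

\subsection{The two tests and their mid p-values}

Each test compares two independent counts $X$ and $Y$ conditionally on $T=X+Y$. For a BT the counts are Poisson, and for an FET they are Binomial with $N$ trials each. The null hypothesis is that they have the same distribution. Under it, $T\sim\mathsf{Poisson}(\mu)$ or $T\sim\mathsf{Binomial}(q,2N)$. We write $p_n=\Pr(T=n)$. Exchanging successes and failures if necessary, we take $q\le1/2$.

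For an outcome $(x,y)$ with $x\le y$, put
\[
n=x+y,\qquad d=y-x,\qquad n'=2N-n,\qquad x'=N-y,
\]
with the convention $N=n'=x'=\infty$ for a BT. Let $f_n$ and $F_n$ be the null probability mass function and distribution function of $X$ given $T=n$, and let $h=f_n(x)$. With $b_n(x)=2^{-n}\binom nx$,
\begin{equation}\label{eq:h}
h=b_n(x)\quad\text{(BT)},\qquad h=\frac{b_n(x)\,b_{n'}(x')}{b_{2N}(N)}\quad\text{(FET)}.
\end{equation}
The two-sided mid p-value $\varpi$ is the conditional null probability of the less likely outcomes plus half that of the equally likely ones. It is symmetric in $x$ and $y$, decreases in $d$ for fixed $n$, and is at least $1/2$ when $d\le1$. For $d\ge1$,
\[
\varpi=\varpi(x,y)=2F_n(x)-h\ge h.
\]

Fix $t\in(0,1/2)$ and call an outcome \emph{rejected} if $\varpi\le t$. Under the null, let
\[
A_n=\Pr(\varpi\le t\mid T=n),\qquad G(t)=\sum_np_nA_n,\qquad B=\{n:A_n>t\}.
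\]
The \emph{boundary outcome} for the total $n$ is the rejected outcome with $x<y$ and the smallest $d$, if there is one. It has $d\ge2$ and $A_n=\varpi+h\le2t$. In statements about $n\in B$, the symbols $x,y,d,h,\varpi$ refer to this outcome.

\subsection{Multiple testing based on mid p-values}

Consider $m$ independent tests, all BT's or all FET's, of which $m_0=\pi_0m$ have true null hypotheses. The parameters, including $N$, may differ between tests. The BH procedure at level $\alpha$ rejects the hypotheses with the $R$ smallest mid p-values, where $R=\max\{r:\varpi_{(r)}\le r\alpha/m\}$ and $\max\emptyset=0$. Its FDR is $\E[V/\max(R,1)]$, where $V$ counts the rejected true nulls and the expectation is over all the data. For each type of test, define
\[
\kappa(\alpha)=\sup G(t)/t,
\]
where the supremum is over $0<t\le\alpha$ and over all $\mu$, or all $(N,q)$.

\begin{lemma}\label{lem:red}
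For $\alpha<1/2$, $\kappa(\alpha)$ is the smallest $c$ such that $\FDR\le c\,\pi_0\alpha$ for all $m$ and all parameter values.
\end{lemma}

\begin{proof}
Let $G_i$ be the function $G$ of a true null $i$, and let $R_i$ be the number of rejections when $\varpi_i$ is replaced by $0$. The standard decomposition of the FDR \cite{BY} and independence give
\[
\FDR=\sum_{i\text{ true}}\sum_{r=1}^m\frac{G_i(r\alpha/m)}{r}\Pr(R_i=r)\le\kappa(\alpha)\pi_0\alpha.
\]
Conversely, take one true null with $G(r\alpha/m)>0$. Let the parameters of $m-r$ false nulls tend to $0$, so that their mid p-values tend to $1/2$. Let the other $r-1$ false nulls have means tending to $(0,\infty)$, or success probabilities tending to $(0,1)$ with the same $N$, so that their mid p-values tend to the infimum of the possible values. Then the FDR tends to $G(r\alpha/m)/r$, which is $\pi_0\alpha\,G(t)/t$ at $t=r\alpha/m$. These $t$ are dense in $(0,\alpha]$ and include $\alpha$, and $G$ is right-continuous.
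\end{proof}

\section{Non-asymptotic FDR bounds}\label{sec:bounds}

We first show that a total at which the test is liberal lies between two totals at which it is conservative. The proof uses elementary relations between neighbouring tails; see \cite{Phipps} for related inequalities.

\begin{lemma}\label{lem:nb}
If $n\in B$, then
\[
A_{n-1}\le t-hd/n\qquad\text{and}\qquad A_{n+1}\le t-hd/n'.
\]
In particular, $B$ contains no two consecutive integers. For a BT, if also $n+2\in B$, then $t-\varpi\ge hd(n+1)/(n+2)^2$.
\end{lemma}

\begin{proof}
The law $F_n$ is that of the number of red balls in $n$ draws, made by fair coin tosses for a BT, and without replacement from $N$ red and $N$ white balls for an FET. Given $x$ red balls in $n$ draws, the last one was red with probability $(1-d/n)/2$, and the next is white with probability $(1-d/n')/2$. So every outcome with $d\ge1$ satisfies
\begin{equation}\label{eq:nb}
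2F_{n-1}(x-1)=\varpi-hd/n,\qquad 2F_{n+1}(x)=\varpi-hd/n'.
\end{equation}
Let $n\in B$. Apply the first identity to $(x+1,y)$ and the second to $(x,y-1)$. Both outcomes then have mid p-value at least $2F_n(x)=A_n>t$. Hence $A_{n-1}\le2F_{n-1}(x-1)$ and $A_{n+1}\le2F_{n+1}(x)$, and the first claim follows from \eqref{eq:nb}.

For a BT with $n+2\in B$, the outcome $(x+1,y+1)$ is rejected, because otherwise $A_{n+2}\le2F_{n+2}(x)\le2F_{n+1}(x)=\varpi\le t$. By \eqref{eq:nb},
\[
t\ge\varpi(x+1,y+1)=\varpi+\frac{d\,b_{n+2}(x+1)}{n+2}.
\]
Finally, $b_{n+2}(x+1)/h=\frac{(n+1)(n+2)}{4(x+1)(y+1)}\ge\frac{n+1}{n+2}$.
\end{proof}

\begin{lemma}\label{lem:sep}
Let $T$ be Poisson, or Binomial with success probability at most $1/2$. If $S\subset\{2,3,\dots\}$ contains no two consecutive integers, then $\Pr(T\in S)\le1/2$.
\end{lemma}

\begin{proof}
Let $n_0$ be a mode of $T$. The set $S\cup\{0\}$ has no consecutive elements, so it misses some $j\in\{n_0,n_0+1\}$. Match its elements below $j$, in decreasing order, with $j-1,j-3,\dots$. Match those above $j$, in increasing order, with $j+1,j+3,\dots$. By unimodality, each element is at most as likely as its match. Thus
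\[
\Pr(T\in S)+\Pr(T=0)\le\Pr(T-j\text{ is odd})\le\tfrac12\bigl(1+|\E(-1)^T|\bigr).
\]
Here $|\E(-1)^T|\le\Pr(T=0)$, since $e^{-2\mu}\le e^{-\mu}$ and $0\le1-2q\le1-q$.
\end{proof}

These lemmas give $G(t)\le t+t\Pr(T\in B)\le3t/2$. So, for both tests,
\[
\FDR\le\tfrac32\pi_0\alpha\qquad\text{whenever }\alpha<1/2.
\]
To improve on this we need to compare $h$ with $\varpi$. The next lemma is a discrete analogue of Gordon's bound on the Mills ratio \cite{Gordon}. Put
\[
\chi^2=\frac{d^2}{n}+\frac{d^2}{n'},\qquad z^2=\Bigl(1+\frac1{2N}\Bigr)\chi^2.
\]
Thus $z^2=d^2/n$ for a BT and $z^2=(2N+1)d^2/(nn')$ for an FET.

\begin{lemma}\label{lem:mills}
Every outcome with $d\ge1$ satisfies $\varpi/h\ge L(d)$, where
\[
L(d)=\frac{d(n+1)}{n+d^2}\quad\text{(BT)},\qquad L(d)=\frac{d(nn'+d^2+2N)}{nn'+(2N+1)d^2}\quad\text{(FET)}.
\]
In particular, $h/\varpi\le1/d+d/n+d/n'$.
\end{lemma}

\begin{proof}
It suffices to treat the FET, since the BT is its limit as $N\to\infty$. Fix $n$, and write $U(d)=\varpi/h$ and $D(d)=nn'+(2N+1)d^2$. Then
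\[
L(d)\pm1=\frac{(d\pm1)(n\pm d)(n'\pm d)}{D(d)}.
\]
At $d=\min(n,n')$ we have $U(d)=L(d)=1$. For smaller $d$, the value of $f_n(x-1)/f_n(x)$ and downward induction give
\[
U(d)-1=\frac{(n-d)(n'-d)}{(n+d+2)(n'+d+2)}\bigl(U(d+2)+1\bigr)\ge\frac{(d+3)(n-d)(n'-d)}{D(d+2)}.
\]
This is at least $L(d)-1$, because $(d+3)D(d)-(d-1)D(d+2)=4(nn'+2N+1)>0$. The last claim follows from $1/L(d)\le1/d+2Nd/(nn')$.
\end{proof}

\begin{lemma}\label{lem:thr}
If $\varpi\le0.1$, then $\chi^2\ge2$. If $\varpi\le0.05$, then $\chi^2\ge3$ and, in addition:
\begin{enumerate}
\item[(a)] for a BT, $d^2\ge3n+5$;
\item[(b)] for an FET with $d\le4$ and $N\le16$, $z^2\ge3.8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $x=0$ or $x'=0$. Then $\chi^2\ge d$, and $\varpi$ is $2^{-d}$ or $\binom Nd/\binom{2N}d$. This is at least $1/6$ for $d\le2$, which proves the claims on $\chi^2$. For a BT, $\varpi\le0.05$ forces $d=n\ge5$, which gives (a). For an FET, $d=4$ gives $z^2>4$. If $d=3$, then $\varpi=(N-2)/(8N-4)\le0.05$ forces $N=3$ and $z^2=7$.

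Now let $x,x'\ge1$. Define
\[
K(\theta)=\frac{1+\theta}2\log(1+\theta)+\frac{1-\theta}2\log(1-\theta)=\sum_{k\ge1}\frac{\theta^{2k}}{2k(2k-1)}.
\]
With $\theta=d/n$, Lemma 4.7.1 of \cite{Ash} states that $b_n(x)\ge(2n(1-\theta^2))^{-1/2}e^{-nK(\theta)}$. If $n\theta^2\le6$, a termwise comparison gives $nK(\theta)-n\theta^2/2\le-\frac12\log(1-\theta^2)$, so $b_n(x)\ge(2n)^{-1/2}e^{-d^2/(2n)}$. Combine this with \eqref{eq:h}, the bound $b_{2N}(N)\le(\pi N)^{-1/2}$ and Lemma~\ref{lem:mills}. For $\chi^2\le6$ we obtain
\begin{equation}\label{eq:low}
\varpi\ge c_0\chi e^{-\chi^2/2}\,\frac{1+\chi^2/d^2+\chi^2/(2N)}{1+z^2}\ge\frac{c_0\chi e^{-\chi^2/2}}{1+\chi^2},
\end{equation}
where $c_0=1/\sqrt2$ for a BT and $c_0=\sqrt{\pi/8}$ for an FET.

The last expression is unimodal in $\chi$. Evaluation at the endpoints shows that it exceeds $0.108$ on $[1/3,\sqrt2]$ and $0.06$ on $[1/3,\sqrt3]$. If $\chi<1/3$, fix $n$ and increase $d$ in steps of $2$. Each step lowers $\varpi$ and raises $\chi$ by less than $2/3$. We reach $\chi\in[1/3,1)$, where still $x,x'\ge1$ because $d^2<\min(n,n')$. This proves the claims on $\chi^2$.

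If (a) fails, then $\chi^2\le3+4/n$, so $1+1/n\ge(1+\chi^2)/4$. Also $\chi^2\le25/7$, where for $n\le7$ we use $d\le n-2$. Since $\chi^2\ge3$, \eqref{eq:low} gives $\varpi\ge\chi e^{-\chi^2/2}/(4\sqrt2)>0.055$, a contradiction. If (b) fails, then $3\le\chi^2\le3.8\cdot32/33$, and \eqref{eq:low} gives
\[
\varpi\ge\sqrt{\pi/8}\cdot0.304\cdot\frac{1+9/32}{4.8}>0.0508,
\]
again a contradiction.
\end{proof}

\subsection{Bounds for Binomial tests}

\begin{proposition}\label{prop:bt}
For independent BT's, the BH procedure applied to two-sided mid p-values has $\FDR\le\frac{10}9\pi_0\alpha$ if $\alpha\le0.05$, and $\FDR\le\frac87\pi_0\alpha$ if $\alpha\le0.1$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:red}, it suffices to prove $G(t)\le(1+\varepsilon)t$, with $\varepsilon=1/9$ for $t\le0.05$ and $\varepsilon=1/7$ for $t\le0.1$. Every $n\in B$ is at least $4$, since $\varpi\ge2^{-n}$. For such $n$, put
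\[
a=\frac{\varepsilon\varpi}h,\qquad u=\frac d{n+1},\qquad w=\frac{t-\varpi}h,\qquad \xi=\frac{\mu}{n+1}.
\]
Lemma~\ref{lem:mills} gives $au\ge\varepsilon d^2/(n+d^2)$. By Lemma~\ref{lem:thr},
\begin{equation}\label{eq:au}
4au\Bigl(3-\frac1{n+1}\Bigr)\ge1.
\end{equation}
Indeed, the left side is at least $\frac47\cdot\frac23\cdot\frac{14}5$ when $\varepsilon=1/7$, and at least
\[
\frac49\cdot\frac{3n+5}{4n+5}\cdot\frac{3n+2}{n+1}=\frac{36n^2+84n+40}{36n^2+81n+45}
\]
when $\varepsilon=1/9$.

In $G(t)-t=\sum_jp_j(A_j-t)$, keep only the terms $j=n$ and $j=n-1$ with $n\in B$. The others are non-positive. Lemma~\ref{lem:nb} and $p_{n-1}=p_nn/\mu$ give
\[
G(t)-t\le\sum_{n\in B}p_nh\,(1-w-u/\xi).
\]
Let $S_n=\{n,n+1\}$ if $n+2\in B$, and $S_n=\{n,n+1,n+2\}$ otherwise. These sets are disjoint, and $ah\le\varepsilon t$. So it remains to show that
\begin{equation}\label{eq:loc}
w+u/\xi+a\Pr(T\in S_n)/p_n\ge1.
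\end{equation}
If $n+2\notin B$, then
\[
\frac{\Pr(T\in S_n)}{p_n}=1+\xi+\frac{n+1}{n+2}\xi^2\ge\xi\Bigl(1+2\sqrt{\tfrac{n+1}{n+2}}\Bigr)\ge\xi\Bigl(3-\frac1{n+1}\Bigr),
\]
and \eqref{eq:loc} follows from \eqref{eq:au} and the arithmetic-geometric mean inequality. If $n+2\in B$, then $w\ge(5/6)^2u$ by Lemma~\ref{lem:nb}. As $au\ge1/12$, the left side of \eqref{eq:loc} is
\[
(w+a)+(u/\xi+a\xi)\ge\bigl(\tfrac53+2\bigr)\sqrt{au}>1.\qedhere
\]
\end{proof}

\subsection{Bounds for Fisher's exact tests}

\begin{proposition}\label{prop:fet}
For independent FET's with equal group sizes, the BH procedure applied to two-sided mid p-values has $\FDR\le\frac54\pi_0\alpha$ if $\alpha\le0.05$, and $\FDR\le\frac43\pi_0\alpha$ if $\alpha\le0.1$.
\end{proposition}

\begin{proof}
We prove $G(t)\le(1+\varepsilon)t$, with $\varepsilon=1/4$ for $t\le0.05$ and $\varepsilon=1/3$ for $t\le0.1$. For each $j\notin B$, assign the fraction $j/(2N)$ of the non-positive term $p_j(A_j-t)$ to $j-1$, and the rest to $j+1$. Lemma~\ref{lem:nb} and the ratios of consecutive Binomial probabilities give
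\[
G(t)-t\le\sum_{n\in B}p_nh\Bigl[1-\frac d{2N}\Bigl(\frac{1-q}q+\frac q{1-q}\Bigr)\Bigr]=\sum_{n\in B}p_nh\,(1+\delta-\xi),
\]
where $\delta=d/N$ and $\xi=\delta/(2q(1-q))\ge2\delta$.

Let $\tilde p$ be the mass function of $\mathsf{Binomial}(q,2N+2)$. By Lemma~\ref{lem:sep}, $\sum_{n\in B}\tilde p_{n+1}\le1/2$. So it suffices to bound the $n$th summand by $2\varepsilon\varpi\tilde p_{n+1}$. Now
\[
\varpi\tilde p_{n+1}=\frac{p_nhW}{\xi},\qquad\text{where}\quad W=\frac\varpi h\cdot\frac{d(2N+1)(N+1)}{N(n+1)(n'+1)}.
\]
Thus it is enough to show that $4\varepsilon W\ge g(\delta)$, where
\[
g(\delta)=\max_{\xi\ge2\delta}2\xi(1+\delta-\xi)=\begin{cases}(1+\delta)^2/2,&\delta\le1/3,\\4\delta(1-\delta),&\delta\ge1/3.\end{cases}
\]
Use Lemma~\ref{lem:mills}, the identity $nn'+2N=(n+1)(n'+1)-1$ and the bound $(n+1)(n'+1)\le(N+1)^2$. They give
\begin{equation}\label{eq:W}
W\ge\frac{z^2}{1+z^2}\cdot\frac{N+1}N\Bigl(1+\frac{d^2-1}{(N+1)^2}\Bigr)=\frac{z^2}{1+z^2}\Bigl(1+\delta^2+\frac{1-\delta^2}{N+1}\Bigr).
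\end{equation}
Put $\Delta=1+\delta^2-g(\delta)$. It equals $(1-\delta)^2/2$ for $\delta\le1/3$ and $\frac15+5(\delta-\frac25)^2$ otherwise. In particular $\Delta\ge1/5$, and $\Delta\ge\delta^2$ because $g\le1$.

If $t\le0.1$, then $z^2\ge2$. Hence $\frac43W\ge\frac89(1+\delta^2)\ge g(\delta)$, since $1+\delta^2\le6\Delta$.

If $t\le0.05$, then $z^2\ge3$, and we need $W\ge g(\delta)$. For $\delta\le1/4$ and for $\delta\ge3/5$, this follows from $\frac34(1+\delta^2)\ge g(\delta)$. Let $1/4<\delta<3/5$. Then $N\ge4$ and $z^2\ge(2N+1)\delta^2\ge\frac95(N+1)\delta^2$. So \eqref{eq:W} gives
\[
W\ge1+\delta^2-\frac{1-\frac45\delta^2+\frac95\delta^4}{1+z^2}\ge1+\delta^2-\frac{0.96}{1+z^2},
\]
where the numerator, being convex in $\delta^2$, was bounded at the endpoints. It remains to check that $(1+z^2)\Delta\ge0.96$.

This holds when $z^2\ge3.8$, which covers $d\le4$ by Lemma~\ref{lem:thr}(b). For $d\ge5$ we have $z^2\ge(2N+1)\delta^2\ge10\delta+\delta^2$, which exceeds $3.8$ if $\delta\ge2/5$. On $[1/4,1/3]$, the function $(1+10\delta+\delta^2)\Delta$ is log-concave with endpoint values $513/512$ and $80/81$. For $\delta=\frac25-s$ with $0\le s\le\frac1{15}$, it is at least
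\[
(5.16-10.8s)\bigl(\tfrac15+5s^2\bigr)\ge1.032-2.16s+22s^2>0.97.\qedhere
\]
\end{proof}

At any level $\alpha\le0.05$, the BH procedure on mid p-values is therefore conservative for BT's when $\pi_0\le0.9$ and for FET's when $\pi_0\le0.8$. This covers all the independent designs simulated in \cite{CS} except those with $\pi_0=0.95$. If nothing is known about $\pi_0$, running the procedure at level $0.9\alpha$ or $0.8\alpha$ respectively keeps the FDR at most $\pi_0\alpha$.

\section{Sharp FDR bounds at small levels}\label{sec:sharp}

Write $\{u\}$ for the fractional part of $u$, and let $Z$ be standard Normal. For $Q,s>0$, define
\begin{equation}\label{eq:Psi}
\Psi(Q,s)=\E e^{-s\{QZ^2/s\}}=\frac{1+(1-e^{-s})\sum_{k\ge1}e^{ks}\Pr\bigl(Z^2\ge ks(1+2Q)/Q\bigr)}{\sqrt{1+2Q}}.
\end{equation}
The series follows by absorbing $e^{-QZ^2}$ into the Normal density and summing by parts over $\lfloor QZ^2/s\rfloor$. For $\sigma>0$ and an integer $P\ge1$, put
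\[
\psi(u)=\frac{2e^{-\sigma\{u\}}}{1+e^{-\sigma}},\qquad C_P(\sigma)=\frac{2\tanh(\sigma/2)}{P(1-e^{-\sigma/P})}.
\]
We will see that $A_n/t$ is approximately $\psi$ evaluated at a quadratic in $n$. Its average depends on whether the slope of the quadratic is rational. A similar arithmetic effect occurs in Edgeworth expansions for sums of lattice means \cite{DH}.

\begin{lemma}\label{lem:avg}
Let $T_k$ be Poisson or Binomial with variance $v_k\to\infty$, and put $J_k=T_k-\lfloor\E T_k\rfloor$. Let
\[
\Phi_k=c_k+\omega_kJ_k+\frac{QJ_k^2}{\sigma v_k},
\]
where $Q,\sigma>0$ and $\omega_k\to\omega$. Along a subsequence, $\Phi_k$ converges in law modulo $1$ to an atomless $\Phi$. Either $\E\psi(\Phi)\le1$, or $\omega$ is a rational with reduced denominator $P$ and
\begin{equation}\label{eq:avg}
\E\psi(\Phi)\le C_P(\sigma)\Psi(Q,\sigma/P).
\end{equation}
Equality holds in \eqref{eq:avg} if $\omega$ is such a rational, $c_k\to0$ modulo $1$ and $\sqrt{v_k}(\omega_k-\omega)\to0$.
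\end{lemma}

\begin{proof}
Put $\beta=Q/\sigma$ and fix an integer $l\ne0$. The mass function of $J_k$ is unimodal with maximum $O(v_k^{-1/2})$, and $\E|J_k|=O(v_k^{1/2})$. So the sequence $j\mapsto\Pr(J_k=j)e^{2\pi il\beta j^2/v_k}$ has total variation $O(v_k^{-1/2})$. By summation by parts, $\E e^{2\pi il\Phi_k}\to0$ whenever $\sqrt{v_k}\operatorname{dist}(l\omega_k,\mathbb Z)\to\infty$.

If $\omega$ is irrational, or is rational with $\sqrt{v_k}|\omega_k-\omega|\to\infty$, this applies to every $l\ne0$. Then $\Phi$ is uniform and $\E\psi(\Phi)=(2/\sigma)\tanh(\sigma/2)<1$.

Otherwise, pass to a subsequence with $\sqrt{v_k}(\omega_k-\omega)\to\gamma\in\mathbb R$ and $c_k\to c$ modulo $1$. The Fourier coefficients with $P\nmid l$ tend to $0$, and the central limit theorem gives the limits of the others. Hence $\Phi=U+c+\gamma Z+\beta Z^2$, where $U$ is uniform on $\{0,1/P,\dots,(P-1)/P\}$ and independent of $Z$. Averaging over $U$ gives
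\[
\E\psi(\Phi)=C_P(\sigma)\,\E\exp\Bigl(-\frac\sigma P\bigl\{P(c+\gamma Z+\beta Z^2)\bigr\}\Bigr),
\]
which proves the case of equality.

A noncentral $\chi^2_1$ law is a Poisson mixture of the laws $\chi^2_{1+2j}$. It is therefore the law of $Z^2$ plus an independent variable. Completing the square, $P(c+\gamma Z+\beta Z^2)$ has the law of $P\beta Z^2$ plus an independent shift. The density of $\{P\beta Z^2\}$ decreases on $(0,1)$, as does $e^{-\sigma u/P}$. Shifts modulo $1$ preserve Lebesgue measure, so by the Hardy-Littlewood rearrangement inequality the zero shift maximizes the expectation. This proves \eqref{eq:avg}.
\end{proof}

\begin{lemma}\label{lem:CP}
For $P\ge2$ and $\sigma>0$, $C_P(\sigma)^2\le2P^2/(2P^2-3)$.
\end{lemma}

\begin{proof}
Let $s=\sigma/P$, $u=\sigma/2$ and $f=s/(1-e^{-s})$, so that $C_P=f\tanh(u)/u$. From $\sinh u\le ue^{u^2/6}$ we get
\[
(u/\tanh u)^2=u^2+(u/\sinh u)^2\ge1+2u^2/3=1+P^2s^2/6.
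\]
Also $f(f-s)=\bigl((s/2)/\sinh(s/2)\bigr)^2\le1$, so $f\le s/2+\sqrt{1+s^2/4}$. By the Cauchy-Schwarz inequality, $f^2\le(1+\eta)\bigl(1+(1+1/\eta)s^2/4\bigr)$ for every $\eta>0$. Take $\eta=3/(2P^2-3)$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $\varphi=(1+\sqrt5)/2$. As $\alpha\downarrow0$, the best factor $\kappa(\alpha)$ in the bound $\FDR\le\kappa(\alpha)\pi_0\alpha$ decreases to
\[
\kB=\frac{2\varphi}3\,\Psi\Bigl(\frac{5\sqrt5-10}{18},\,\log\varphi\Bigr)
\]
for BT's, and to
\[
\kF=\sup_{0<\theta<1}\frac{1+\theta}{1+\theta^2}\,\Psi\Bigl(\frac{\theta^2}{2(1-\theta^2)},\,\log\frac{1+\theta}{1-\theta}\Bigr)
\]
for FET's with equal group sizes.
\end{theorem}

Evaluating \eqref{eq:Psi} gives $\kB\approx1.0168$ and $\kF\approx1.1398$. The proof needs only two lower bounds. Keeping the term $k=1$ of the series gives $\kB>1.016$. Dropping the sum and taking $\theta=2-\sqrt3$ gives $\kF>3^{3/4}/2>1.139$.

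\begin{proof}
Clearly $\kappa(\alpha)$ is non-decreasing in $\alpha$. Take any sequence of null models and levels $t\to0$ along which $G(t)/t$ converges. We bound its limit, and then show that the bounds are attained. Let $\mu=\E T$ and $v=\operatorname{Var}T$. Passing to a subsequence, assume that
\[
\frac q{1-q}\to\rho\in[0,1],\qquad\frac{\log(1/t)}\mu\to\ell\in[0,\infty],
\]
with $\rho=0$ for BT's.

\emph{Step 1: degenerate sequences.} Every outcome has $h\ge4^{-n}$. For an FET, this is because $h\ge1/\binom{2n}n$ if $n\le N$ and $h\ge4^{-N}$ in general. So $G(t)/t\le2\Pr(T\ge\log_4(1/t))$, which tends to $0$ if $\ell=\infty$.

Assume $\ell<\infty$. Then $\mu\to\infty$ and $v/\mu\to1/(1+\rho)$. Since $A_n/t\le2$, Chebyshev's inequality lets us work in a window $|n-\mu|\le C\sqrt v$ and send $C\to\infty$ afterwards. In the window, $n/n'\to\rho$. Put
\[
I(n,d)=nK(d/n)+n'K(d/n'),\qquad K_\rho(\theta)=K(\theta)+K(\rho\theta)/\rho,
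\]
where the second terms are $0$ when $n'=\infty$ and $\rho=0$ respectively. The function $K_\rho$ is continuous and strictly increasing on $[0,1]$. By \eqref{eq:h} and Stirling's formula, uniformly in $d$,
\[
-\log h=I(n,d)+O(\log\mu)=\mu\bigl(K_\rho(d/n)+o(1)\bigr).
\]
For $n\in B$ we have $h\le t<A_n\le(n+1)h$. Hence $K_\rho(d/n)\to\ell$ uniformly over the $n\in B$ in the window.

If $\ell\ge K_\rho(1)$, then $d/n\to1$ for these $n$. If $\ell=0$, then $d/n\to0$ and $d/n'\to0$, while $d\to\infty$ by Lemma~\ref{lem:thr}; so $h/t\to0$ by Lemma~\ref{lem:mills}. In both cases, Lemma~\ref{lem:nb} gives
\[
G(t)-t\le\sum_{n\in B}p_nh\Bigl(1-\frac dn\Bigr)+t\sum_n|p_n-p_{n-1}|=o(t),
\]
and the limit is at most $1$.

\emph{Step 2: the rejection boundary.} Now let $\ell=K_\rho(\theta)$ with $0<\theta<1$. Define
\begin{gather*}
\sigma=\log\frac{(1+\theta)(1+\rho\theta)}{(1-\theta)(1-\rho\theta)},\qquad\omega=\frac1\sigma\log\frac{1+\theta}{1-\rho\theta},\qquad\nu=1-2\omega,\\
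Q=\frac1{2(1+\rho)}\Bigl[\frac{(\theta-\nu)^2}{1-\theta^2}+\frac{\rho(\nu+\rho\theta)^2}{1-\rho^2\theta^2}\Bigr].
\end{gather*}
We have $Q>0$. For $\rho>0$ the two squares cannot both vanish, and for $\rho=0$ we have $\sigma(\theta-\nu)=2K(\theta)>0$.

Consider outcomes with $n/\mu\to1$ and $d/\mu\to\theta$. The ratios $f_n(x-i-1)/f_n(x-i)$ decrease in $i$ and tend to $e^{-\sigma}$ for fixed $i$. Dominated convergence and Stirling's formula give, for a constant $c_1=c_1(\rho,\theta)>0$,
\begin{equation}\label{eq:ld}
\frac{\varpi+h}\varpi\to\frac2{1+e^{-\sigma}},\qquad\varpi=(c_1+o(1))\,\mu^{-1/2}e^{-I(n,d)}.
\end{equation}
For real $n$ in the window, define $\zeta(n)<n/2$ by
\[
I\bigl(n,n-2\zeta(n)\bigr)=\log\frac{c_1}{t\sqrt\mu}.
\]
Then $(n-2\zeta(n))/\mu\to\theta$. On this curve, the partial derivatives of $I(n,n-2x)$ in $x$ and $n$ tend to $-\sigma$ and $\sigma\omega$, so $\zeta'\to\omega$. Differentiating once more and using $K''(\theta)=1/(1-\theta^2)$ gives
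\[
\sigma\zeta''=\frac{(\theta-\nu)^2}{n(1-\theta^2)}+\frac{(\nu+\rho\theta)^2}{n'(1-\rho^2\theta^2)}+o(1/\mu)=\frac{2Q+o(1)}v,
\]
uniformly in the window. With $n_0=\lfloor\mu\rfloor$, therefore,
\begin{equation}\label{eq:quad}
\zeta(n_0+j)=\zeta(n_0)+\zeta'(n_0)j+\frac{Qj^2}{\sigma v}+o(1).
\end{equation}
By \eqref{eq:ld}, $\varpi/t=\exp\bigl(\sigma(x-\zeta(n))+o(1)\bigr)$ when $x-\zeta(n)$ is bounded. So if $\zeta(n)$ is at least a fixed distance from the integers, the boundary outcome eventually has $x=\lfloor\zeta(n)\rfloor$, and $A_n/t=\psi(\zeta(n))+o(1)$.

Apply Lemma~\ref{lem:avg} to the quadratic in \eqref{eq:quad}. Its limit $\Phi$ is atomless, so totals with $\zeta(n)$ near an integer have negligible probability, and $G(t)/t\to\E\psi(\Phi)$. This limit is at most $1$, unless $\omega$ is rational with denominator $P$, in which case it is at most
\[
M=C_P(\sigma)\Psi(Q,\sigma/P)\le C_P(\sigma).
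\]

\emph{Step 3: comparison of the rational slopes.} Since $\sigma\nu=\log\frac{1-\rho^2\theta^2}{1-\theta^2}$, we have $0<\omega\le1/2$, and $\omega=1/2$ exactly when $\rho=1$.

For FET's, $P\ge3$ gives $M\le\sqrt{6/5}<\kF$ by Lemma~\ref{lem:CP}. If $P=2$, then $\rho=1$ and $\nu=0$, so
\[
\frac\sigma2=\log\frac{1+\theta}{1-\theta},\qquad Q=\frac{\theta^2}{2(1-\theta^2)},\qquad C_2(\sigma)=\frac{1+\theta}{1+\theta^2}.
\]
Thus $M$ is the expression maximized in $\kF$.

For BT's, $\rho=0$ and $P\ge3$. There are four cases.
\begin{itemize}
\item If $P\ge7$, then $M\le\sqrt{98/95}<1.016$.
\item If $\omega=1/P$, then $\sigma/P=\log(1+\theta)$ and $C_P=2(1+\theta)/P$. This is less than $1$ for $P\ge4$.
\item If $\omega=2/5$, then $(1+\theta)^3(1-\theta)^2=1$, so $0.38<\theta<0.4$. Hence $0.0189<Q<0.0239$, and $s=\sigma/5=\frac12\log(1+\theta)$ lies in $(0.161,0.169)$. Therefore
\[
\Psi(Q,s)\le\E e^{-QZ^2}+s\,\E\lfloor QZ^2/s\rfloor\le1.0378^{-1/2}+0.169\sum_{k\ge1}\Pr(Z^2\ge6.7k).
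\]
The sum is less than $0.011$, so $M<0.984\sqrt{50/47}<1.016$.
\item If $\omega=1/3$, then $(1+\theta)^2(1-\theta)=1$, so $\theta=1/\varphi$. Here $C_3=2\varphi/3$, $\sigma/3=\log\varphi$ and $Q=(5\sqrt5-10)/18$. Thus $M=\kB$.
\end{itemize}
This proves the upper bounds.

\emph{Step 4: attainment.} For BT's take $\mu=k$ and $\theta=1/\varphi$. For FET's take $N=k$, $q=1/2$ and any $\theta\in(0,1)$. Let $x_k=\lfloor k(1-\theta)/2\rfloor$ and $t_k=\varpi(x_k,k-x_k)$, and let $k\to\infty$. Then $t_k\to0$, Step~2 applies with $n_0=k$, and $\zeta(n_0)=x_k+o(1)$ by \eqref{eq:ld}. The slope $\zeta'(n_0)$ is given by the formula for $\omega$ with $\theta$ replaced by $1-2\zeta(n_0)/k=\theta+O(1/k)$. Hence $\zeta'(n_0)=\omega+O(1/k)$, and the case of equality in Lemma~\ref{lem:avg} gives $G(t_k)/t_k\to M$. For FET's, take the supremum over $\theta$.
\end{proof}

Theorem~\ref{thm:sharp} determines how large $\pi_0$ can be for FDR control at small levels.

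\begin{corollary}\label{cor}
Let $\kappa=\kB$ for BT's and $\kappa=\kF$ for FET's, and fix a rational $\pi_0\in(0,1]$.
\begin{enumerate}
\item[(a)] If $\pi_0<1/\kappa$, there is an $\alpha_0>0$ such that $\FDR\le\alpha$ for all $\alpha\le\alpha_0$, all $m$ and all parameter values.
\item[(b)] For every $\alpha<1/2$, the supremum of the FDR over $m$ and the parameter values is at least $1-e^{-\kappa\pi_0\alpha}$. If $\pi_0>1/\kappa$, this exceeds $\alpha$ for all small $\alpha$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:red} and Theorem~\ref{thm:sharp}. For (b), take null models and levels $t_k\to0$ with $G_k(t_k)/t_k\to\kappa$. Let $m_k$ be the largest integer not exceeding $\alpha/t_k$ for which $\pi_0m_k$ is an integer. Give the false nulls parameters so close to $0$ that all their totals vanish with probability tending to $1$. On that event every rejection is false. A rejection occurs whenever some mid p-value is at most $t_k\le\alpha/m_k$. So
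\[
\FDR\ge1-(1-G_k(t_k))^{\pi_0m_k}-o(1)\to1-e^{-\kappa\pi_0\alpha}.\qedhere
\]
\end{proof}

The critical proportions are $1/\kB\approx0.984$ and $1/\kF\approx0.877$. Part (b) is also informative at the usual level. For FET's at $\alpha=0.05$, control holds whenever $\pi_0\le0.8$ and can fail when $\pi_0=0.91$.

\section{Discussion}\label{sec:disc}

Chen and Sarkar \cite{CS} pointed to the proportion of true nulls as critical for FDR control with mid p-values. For their two tests, a bound on this proportion alone is sufficient, and Corollary~\ref{cor} gives the exact threshold as $\alpha\to0$. The price of guaranteed control is also lower than the general bound suggests. That bound asks for the level $\alpha/2$, which cancels any gain in power because a conventional p-value is at most twice the mid p-value. For $\alpha\le0.05$, the levels $0.9\alpha$ and $0.8\alpha$ suffice.

Our bounds concern the FDR over repeated sampling of the counts, and do not hold conditionally on the totals. At a fixed level we have not found the best factor exactly. At $\alpha=0.05$ it lies in $[\kB,10/9]$ for BT's and in $[\kF,5/4]$ for FET's, so each explicit bound is within $10\%$ of the best possible. Unequal group sizes and adaptive versions of the BH procedure remain to be studied.

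\end{document}
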